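# Anytime Causal Inference Is Statistically Optimal When Only Low-Order Regressions Are Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopped at stage $n$, the anytime FCI algorithm reports what can be inferred about a causal DAG from independence relations with at most $n$ conditioning variables. I prove that this is also the limit of what any method can learn about the observational equivalence class of the DAG, under three assumptions: the variables are continuous, the distribution is faithful, and the only smoothness assumed is that conditional distributions given at most $n$ variables are Lipschitz in Wasserstein distance. A feature of the equivalence class then has a consistent estimator if and only if stage $n$ determines it. For each individual DAG, a claim about ancestor relations can be consistently shown to hold throughout its equivalence class if and only if it follows from stage $n$. Latent variables and selection bias are allowed, and the sets of size at most $n$ can be replaced by any family closed under subsets. A finite-sample version holds under strong faithfulness, with constants depending on the DAG. If the remaining conditional distributions are $\Lambda$-Lipschitz, going beyond stage $n$ takes at least of order $\sqrt\Lambda$ samples, whereas the cost of stage $n$ does not depend on $\Lambda$. The proofs use secret sharing along d-connecting paths.

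## 1 INTRODUCTION

Given an oracle for conditional independence, the FCI algorithm finds features shared by all causal directed acyclic graphs (DAGs) that agree with the oracle, allowing for latent variables and selection bias (Spirtes, Meek, and Richardson 1999, Zhang 2008). In practice the oracle is replaced by statistical tests, which deteriorate as the conditioning set grows. Spirtes (2001) showed that one may refuse to condition on more than $n$ variables. The output remains correct, at the price of answering "Can't tell" more often.

This leaves open whether the price has to be paid. A method need not work by testing. It could estimate low-dimensional regressions, combine them using the structure found so far, and deduce the higher-order independence relations. For Gaussian data this succeeds completely, since the bivariate marginals determine the distribution. So is stage $n$ a feature of one algorithm, or a boundary of the inference problem itself?

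Two lines of work bear on the question. The first describes what a restricted oracle implies. For causally sufficient systems, see Wienöbst and Liśkiewicz (2020), Kocaoglu (2023), and Lee, Ribeiro, and Kocaoglu (2025). These results do not constrain methods that use the data in other ways.

The second concerns the difficulty of testing. Shah and Peters (2020) showed that, for unrestricted densities, no test of conditional independence with valid level has nontrivial power. Boeken, Skapinakis, Genin, and Mooij (2026) and Sutherland (2026) give negative results on pointwise consistency. Smoothness of conditional distributions restores testability (Neykov, Balakrishnan, and Wasserman 2021, Warren 2021, Boeken et al. 2026). Regularity of all the mechanisms makes FCI consistent (Boeken, Forré, and Mooij 2026), and for poly-forests the optimal rate of structure learning has been related to that of testing (Gao, Wang, and Aragam 2025). I know of no result that says what can be learned about an arbitrary causal structure when some regressions are smooth and others need not be.

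In this paper I answer that question exactly, for Lipschitz smoothness in Wasserstein distance and for conclusions about the observational equivalence class. Assuming that regressions on $n$ variables are smooth yields stage $n$ of the anytime algorithm and nothing more. The case $n=0$ assumes no smoothness and is close to the negative results just cited. The substance of the theorem lies in $n\ge1$, where a counterexample must be generated by the given DAG and must keep every low-order regression smooth.

An example shows the idea. Let $X$ and $Y$ have $n+1$ observed common causes and no other connection. Each cause carries a random bit in a remote digit, and $X$ and $Y$ both copy the parity of these bits into their leading digit. Any $n$ of the bits say nothing about the parity, so regressions on $n$ variables stay smooth. Yet the sample looks as if $X$ and $Y$ had a latent common cause.

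In a general DAG the connecting paths overlap and pass through colliders and selection variables. Directed edges and selection effects must be imitated as well as latent causes, and all of them at once. Lemma 3 shows that this can always be done for linear binary mechanisms, which is enough. Hiding information in remote digits is an idea of Shah and Peters. Splitting a secret among paths comes from secure message transmission (Dolev, Dwork, Waarts, and Yung 1993), and using one share for each possible eavesdropper comes from Ito, Saito, and Nishizeki (1987).

## 2 CAUSAL DAGS AND THEIR DISTRIBUTIONS

The vertices of a DAG $G(O,S,L)$ are divided into observed variables $O$, binary selection variables $S$, and latent variables $L$. The set $O$ is fixed and has $p$ members, each taking values in $[0,1]$. Write $\mathrm{An}(T)$ for the ancestors of a set $T$, including $T$ itself. Write $X\preceq Y$ if $X\in\mathrm{An}(\{Y\}\cup S)$. This relation is transitive.

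A **model** on $G$ gives each vertex a conditional distribution given its parents, in such a way that $S=1$ has positive probability. It **generates** the distribution of $O$ given $S=1$. A set $Z\subseteq O\setminus\{X,Y\}$ **separates** $X$ and $Y$ if they are d-separated given $Z\cup S$. In that case $X\perp Y\mid Z$ in every distribution generated by $G$. A distribution is **faithful** to $G$ if $X\perp Y\mid Z$ holds exactly when $Z$ separates $X$ and $Y$. Deleting edges out of $S$, and then isolated members of $S$, affects none of these notions. So I assume that every selection variable has a parent and has no children.

Throughout, $\mathcal F$ is a nonempty family of subsets of $O$ that is closed under taking subsets. The main example is the family $\mathcal F_n$ of sets with at most $n$ members. Two DAGs are **$O$-equivalent** if they have the same separations. They are **$\mathcal F$-equivalent** if they have the same separations by members of $\mathcal F$.

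Give $[0,1]^d$ the maximum norm. The Wasserstein distance $W$ between two distributions is the least expected distance between random points having those distributions. A distribution $P$ is **$\lambda$-smooth on $Z$** if some version of the conditional distribution of $O\setminus Z$ satisfies
$$W\big(P(\cdot\mid Z=z),\,P(\cdot\mid Z=z')\big)\le\lambda\|z-z'\|$$
for all $z,z'$ in a set of probability one. This says that the regression on $Z$ of any 1-Lipschitz function of the other variables is $\lambda$-Lipschitz. $P$ is **$\mathcal F$-smooth** if, for some $\lambda$, it is $\lambda$-smooth on every member of $\mathcal F$.

Let $\mathcal P(G)$ be the set of distributions that are generated by $G$, are faithful to $G$, are $\mathcal F$-smooth, and have a bounded Lebesgue density. A sample consists of $N$ independent observations and has distribution $P^N$. Estimators and procedures are arbitrary Borel functions of the sample.

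Dependence is measured by
$$\mathrm{dep}_P(X,Y\mid Z)=\sup_{f,g}\;E\,\big|\mathrm{Cov}(f(X),g(Y)\mid Z)\big|,$$
where $f$ and $g$ range over the 1-Lipschitz maps from $[0,1]$ to itself. It vanishes exactly when $X\perp Y\mid Z$. Adapting Zhang and Spirtes (2003), call a faithful distribution **$\varepsilon$-strongly faithful** if every nonzero value of dep, for conditioning sets of every size, is at least $\varepsilon$.

## 3 THE CLOSURE OF A DAG

Say that two observed variables are **linked** if no member of $\mathcal F$ separates them. Following the construction of Spirtes (2001), form the **closure** $G^+$ by making the following addition for each linked pair.

- If neither $X\preceq Y$ nor $Y\preceq X$, add a latent variable with children $X$ and $Y$.
- If $X\preceq Y$ but not $Y\preceq X$, add the edge $X\to Y$, unless it is already present.
- If both hold, add a selection variable with parents $X$ and $Y$. By acyclicity, $X$ and $Y$ are then already in $\mathrm{An}(S)$.

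The old edges respect $\preceq$ and the added edges between observed variables increase it strictly, so $G^+$ is acyclic. No added edge points into $\mathrm{An}(S)$.

An **ancestral claim** is a Boolean combination of statements "$X\preceq Y$" and "$X\in\mathrm{An}(S)$" about observed variables. An example is "$X$ is a cause of $Y$ and is not a cause of selection." By transitivity of $\preceq$, the DAGs $G$ and $G^+$ satisfy the same ancestral claims.

**Theorem 1:** $G^+$ is $\mathcal F$-equivalent to $G$. Two DAGs $G$ and $H$ are $\mathcal F$-equivalent if and only if $G^+$ and $H^+$ are $O$-equivalent.

For $\mathcal F_n$ the first statement is due to Spirtes (2001). The second has counterparts for causally sufficient systems in Kocaoglu (2023) and Lee et al. (2025). I include a proof because it follows quickly from the main lemma.

## 4 THE ANYTIME ALGORITHM ON SAMPLES

I use the version of the algorithm that performs every permitted test.

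**Anytime FCI for $\mathcal F$**

Input: a sample, a grid width $\eta$, and a threshold $\tau$.

A) Divide $[0,1]$ into intervals of length $\eta$, and replace each measurement by the left endpoint of its interval.

B) For all $X,Y$ and all $Z\in\mathcal F$ containing neither, accept $X\perp Y\mid Z$ if the empirical value of dep is at most $\tau$.

C) Join two variables unless an independence between them was accepted. For each pair not joined, record one accepted conditioning set.

D) Apply the complete orientation rules of Zhang (2008).

If the tests are right, Theorem 1 shows that step C supplies the adjacencies and separating sets of $G^+$. The output is then the complete partial ancestral graph (PAG) of $G^+$, which determines its $O$-equivalence class. The ancestral claims true throughout that class are exactly those true in all DAGs $\mathcal F$-equivalent to $G$.

**Theorem 2:** Let $P$ be faithful to $G$, and let $n$ be the largest size of a member of $\mathcal F$.

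(a) Suppose that $P$ is $\mathcal F$-smooth. Take $\eta=1/\lceil N^{1/(n+4)}\rceil$ and $\tau=1/\log N$. With probability one, all the tests are right for all large $N$.

(b) Suppose that $P$ is $\varepsilon$-strongly faithful and $\lambda$-smooth on each member of $\mathcal F$, where $\varepsilon\le 1\le\lambda$. Take $\eta=1/\lceil32\lambda/\varepsilon\rceil$ and $\tau=\varepsilon/2$. For a constant $c_n$, all the tests are right with probability at least $1-\delta$ whenever
$$N\ge c_n\big((\lambda/\varepsilon)^{n+4}+\varepsilon^{-2}\log(p/\delta)\big).$$

This is a standard binning argument. The new results are its converses.

## 5 OPTIMALITY OF THE ANYTIME ALGORITHM

The central result is that no DAG can be consistently distinguished from its closure.

**Theorem 3:** Let $G$ be any DAG, and let $E_N$ be Borel sets of samples of size $N$. If $P^N(E_N)\to1$ for every $P\in\mathcal P(G^+)$, then $\limsup_N P^N(E_N)=1$ for some $P\in\mathcal P(G)$.

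A **feature** is a function of the $O$-equivalence class of a DAG. An estimator of a feature is **consistent** if, for every $G$ and every $P\in\mathcal P(G)$, it equals the feature of $G$ with probability tending to one.

A procedure for an ancestral claim $\psi$ either asserts $\psi$ or answers "Can't tell". It is **sound** if its probability of asserting $\psi$ tends to zero whenever $P\in\mathcal P(H)$ and $\psi$ fails in some DAG $O$-equivalent to $H$. This is the standard of correctness that the marks in a PAG are required to meet.

**Theorem 4:**

(a) A feature has a consistent estimator if and only if it is constant on $\mathcal F$-equivalence classes.

(b) Let $G$ be a DAG and $\psi$ an ancestral claim. There is a sound procedure that asserts $\psi$ with probability tending to one for every $P\in\mathcal P(G)$ if and only if $\psi$ holds in every DAG $\mathcal F$-equivalent to $G$.

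In both parts, whenever the task is possible, the anytime algorithm for $\mathcal F$ accomplishes it.

Thus its "Can't tell" cannot be removed by a better test or a better score. The example in the introduction shows that the hierarchy is strict at every stage. Its DAG differs from its $\mathcal F_n$-closure by one adjacency, which stage $n+1$ removes.

One might hope to escape by assuming that all dependencies are strong, or that the higher-order regressions are smooth too, although less so. The sample size must then grow with their roughness.

**Theorem 5:** For every $G$ and $\mathcal F$ there are $\lambda_0,\varepsilon_0>0$ with the following property. Let $\Lambda\ge\lambda_0$, and let $E$ be a Borel set of samples of size $N$. There are $P\in\mathcal P(G)$ and $Q\in\mathcal P(G^+)$, both $\varepsilon_0$-strongly faithful, $\lambda_0$-smooth on every member of $\mathcal F$, and $\Lambda$-smooth on every subset of $O$, such that
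$$P^N(E)\ge Q^N(E)-p\lambda_0N^2/\Lambda .$$

Suppose that a procedure draws some conclusion with probability at least $2/3$ on all such $P$ and at most $1/3$ on all such $Q$. Taking $E$ to be the event that it does not draw the conclusion gives $N\ge\sqrt{\Lambda/(3p\lambda_0)}$. The bound in Theorem 2(b) does not involve $\Lambda$.

These results have three limits. They concern conclusions common to an $O$-equivalence class, and do not address orientations that rest on constraints other than independence. The lower bounds hold for every DAG, but are worst-case over its distributions, and their constants depend on the DAG. Finally, the densities that I construct vanish on part of the cube. I do not claim the lower bounds under strict positivity, or with total variation in place of Wasserstein distance.

## 6 APPENDIX

Bits are added modulo 2. In a **linear model**, each vertex outside $S$ tosses finitely many fair coins and holds a finite string of bits. Each of these bits is a sum of some of its own coins and some bits held by its parents. Say that the vertex can **compute** any such sum. A selection variable equals 1 if and only if certain sums of its parents' bits vanish.

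A **solution** is an outcome of the coins for which $S=1$. The solutions form a vector space, so given $S=1$ any collection of bits is uniform on a subspace. Independent linear models can be combined by concatenating their strings and imposing all their tests. They remain independent given $S=1$.

Suppose that $S\subseteq T$ and $V\in\mathrm{An}(T)$. To **send** a bit from $V$ to $T$, take a shortest directed path from $V$ to $T$ and let each vertex before the last hold a copy. The last vertex can then compute the bit. If that vertex is in $S$, it requires the bit to be 0.

Let $\pi$ be a path between $X$ and $Y$ whose colliders lie in $\mathrm{An}(T)$. The **path model** of $\pi$ with target $T$ is as follows.

- Each vertex of $\pi$ with no edge of $\pi$ into it tosses a coin.
- Each vertex with an edge of $\pi$ out of it holds the coin that it tossed or received along $\pi$.
- Each collider sends the sum of its two incoming coins to $T$.

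Let $a$ and $b$ be the coins tossed or received by $X$ and $Y$ along $\pi$. The model has two properties.

(P1) $a+b$ is the sum of the bits sent, because that sum telescopes.

(P2) Setting all coins to 1 gives a solution with $a=b=1$ in which every bit sent is 0. In it, only vertices with an edge of $\pi$ out of them hold a nonzero bit.

The first lemma is a form of the completeness argument of Geiger and Pearl (1990).

**Lemma 1:** Every DAG has a linear model such that, whenever $Z$ does not separate $X$ and $Y$, some bit $a$ of $X$ and some bit $b$ of $Y$ satisfy $|\mathrm{Cov}(a,b\mid Z)|=1/4$ almost surely.

Proof. Take a path that d-connects $X$ and $Y$ given $Z\cup S$, and its path model with target $Z\cup S$. Let $X$ hold $a$, let $Y$ hold $b$, and let the members of $Z$ hold the bits that reach them. By (P1), $a+b$ is a function of $Z$ on solutions. No non-collider is in $Z$, so adding the solution in (P2) changes $a$ without changing $Z$. Hence $a$ is uniform given $Z$, and the covariance is $\pm1/4$. Combine independent models of this kind, one for each triple. Q.E.D.

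**Lemma 2:** Let $X$ and $Y$ be linked. There is a linear model on $G$ in which $X$ and $Y$ each compute a bit, with the following properties.

(i) On solutions the two bits have a common value $s$.

(ii) For each $Z\in\mathcal F$ there is a solution with $s=1$ in which the members of $Z$ hold only zeros, except possibly $X$ if $X\preceq Y$, and $Y$ if $Y\preceq X$.

Proof. Put $T=\{X,Y\}\cup S$. Consider any $Z\in\mathcal F$ containing neither $X$ nor $Y$. Since $Z\cap\mathrm{An}(T)\in\mathcal F$, some path $\pi_Z$ d-connects $X$ and $Y$ given $(Z\cap\mathrm{An}(T))\cup S$. Every vertex of a d-connecting path is an ancestor of an endpoint or of the conditioning set. So $\pi_Z$ lies in $\mathrm{An}(T)$, and none of its non-colliders is in $Z$.

Take the path model of $\pi_Z$ with target $T$. Let $\sigma_X$ and $\sigma_Y$ be the sums of the sent bits that reach $X$ and $Y$. The other sent bits reach $S$ and vanish on solutions. So (P1) gives $a+\sigma_X=b+\sigma_Y$ on solutions. Call this value $s_Z$. $X$ can compute the left side, and $Y$ the right side. Combine these models for all $Z$, and put $s=\sum_Z s_Z$. This proves (i).

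For (ii), let $Z'=Z\setminus\{X,Y\}$. Set the coins of $\pi_{Z'}$ to 1 and all other coins to 0. By (P2) this is a solution with $s=1$. A member of $Z$ can hold a nonzero bit only if it is an endpoint that $\pi_{Z'}$ points out of.

Suppose that the path points out of $X$. Following its directed edges from $X$ leads to $Y$ or to a collider. Such a collider is in $\mathrm{An}(T)$, and by acyclicity it is not an ancestor of $X$. In either case $X\preceq Y$. The argument for $Y$ is symmetric. Q.E.D.

Call the bit $s$ of Lemma 2 a **pad** for $X$ and $Y$.

**Lemma 3:** Let $M^+$ be a linear model on $G^+$. There is a linear model on $G$ in which each observed variable $V$ holds a pair of strings $(C_V,K_V)$ such that, given $S=1$:

(i) $C=(C_V)_{V\in O}$ has the distribution generated by $M^+$;

(ii) $K_Z\perp C\mid C_Z$ for every $Z\in\mathcal F$.

Proof. Each vertex of $G$ keeps its coins, its equations, and its tests from $M^+$. Its resulting bits form $C_V$. The additions to $G$ are replaced as follows, using an independent pad each time.

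1. For an added latent parent of $X$ and $Y$, each of its coins is replaced by a pad for $X$ and $Y$.
2. For an added edge $X\to Y$ and each bit $u$ of $C_X$, take a pad $s$ and let $X$ send $u+s$ to $\{Y\}\cup S$. If the bit reaches $Y$, then $Y$ adds it to $s$ and uses the result in place of $u$. If it reaches $S$, then $Y$ uses $s$ in place of $u$.
3. Each test of an added selection variable has the form $u_X=u_Y$, where $u_X$ and $u_Y$ are sums of bits of $C_X$ and $C_Y$. Take a pad $s$. Let $X$ send $u_X+s$ to $S$, and let $Y$ send $u_Y+s$ to $S$.

The definition of $G^+$ guarantees the directed paths needed in cases 2 and 3. All the extra bits held by $V$ form $K_V$.

On any solution, $Y$ recovers $u$ correctly in case 2, and $u_X=s=u_Y$ in case 3. So every solution yields a solution of $M^+$ with the same $C$.

Conversely, fix a solution of $M^+$ and a set $Z\in\mathcal F$. Assign each pad a desired value: the value of the coin in case 1, of $u$ in case 2, and of $u_X=u_Y$ in case 3. If the desired value is 0, set all the coins of that pad to 0. If it is 1, use the solution in Lemma 2(ii). By induction along a topological order of $G^+$, every vertex computes the same string $C_V$ as in $M^+$. Every bit sent in cases 2 and 3 is 0, so all the tests pass. The two models therefore have the same possible values of $C$. Both distributions are uniform, which proves (i).

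Now suppose also that $C_Z=0$. A member $X$ of $Z$ can hold a nonzero extra bit only because of a pad for $X$ and some $Y$ with $X\preceq Y$, whose desired value is 1. Such a pad belongs to case 3, or to case 2 with $X$ as the sender. Its desired value is then a sum of bits of $C_X$, which is 0. Hence $K_Z=0$.

So $(C,K_Z)$ is uniform on a subspace that contains $(c,0)$ for every possible $c$ with $c_Z=0$. If $c$ and $c'$ are possible and $c_Z=c'_Z$, the subspace contains $(c+c',0)$. Thus $K_Z$ has the same possible values, and the same uniform distribution, given $C=c$ as given $C=c'$. This proves (ii). Q.E.D.

**Proof of Theorem 1.** A path that is d-connecting in $G$ remains so in $G^+$. Conversely, suppose that $Z\in\mathcal F$ separates $X$ and $Y$ in $G$. Apply Lemma 3 to the model on $G^+$ given by Lemma 1. Then $C_X\perp C_Y\mid(C_Z,K_Z)$. By Lemma 3(ii), $C_X\perp C_Y\mid C_Z$. By Lemma 1, $Z$ separates $X$ and $Y$ in $G^+$. This proves the first statement, and with it the "if" part of the second.

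Suppose that $G$ and $H$ are $\mathcal F$-equivalent. Linked pairs cannot be separated in either closure, and every other pair is separated in both closures by the same set.

The separations of a DAG are represented by a maximal ancestral graph whose adjacent pairs are the inseparable pairs (Richardson and Spirtes 2002). Two such graphs are equivalent if they have the same adjacencies and unshielded colliders, and agree on the collider status of any vertex discriminated by the same path in both (Spirtes and Richardson 1997). In an unshielded triple or a discriminating path, the vertex in question is a collider exactly when it is absent from a given set separating the endpoints (Ali, Richardson, and Spirtes 2009). The common separating sets therefore make $G^+$ and $H^+$ $O$-equivalent. Q.E.D.

**Proof of Theorem 2.** Fix $X,Y,Z$, and suppose that $P$ is $\lambda$-smooth on $Z$. Let $R$ be the distribution of their rounded values, and $\hat R$ its empirical version.

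For almost every $z$, the distribution of the rounded $(X,Y)$ given the cell of $z$ is within Wasserstein distance $(\lambda+1)\eta$ of the distribution of $(X,Y)$ given $z$. A change of $d$ in Wasserstein distance changes the covariance of $f(X)$ and $g(Y)$ by at most $4d$. Hence $|\mathrm{dep}_R-\mathrm{dep}_P|\le4(\lambda+1)\eta$.

If $\mu$ is the unnormalized mass in a cell of $Z$, that cell contributes $|\mu(fg)-\mu(f)\mu(g)/\mu(1)|$. The derivative of the expression inside the bars with respect to the mass at $(x,y)$ is $(f(x)-\bar f)(g(y)-\bar g)$, where bars denote means in the cell. This is at most 1 in absolute value. Hence $|\mathrm{dep}_{\hat R}-\mathrm{dep}_R|\le\|\hat R-R\|_1$.

By the Cauchy–Schwarz and bounded-differences inequalities, with probability at least $1-\delta$,
$$\|\hat R-R\|_1\le\sqrt{\eta^{-(n+2)}/N}+\sqrt{2\log(1/\delta)/N}.$$
For (a), take $\delta=N^{-2}$. By the Borel–Cantelli lemma the total error is almost surely $O(N^{-1/(n+4)})$. This is $o(\tau)$, and $\tau\to0$. For (b), the rounding error is at most $\varepsilon/4$. A union bound over at most $p^{n+2}$ tests makes every sampling error smaller than $\varepsilon/4$. Q.E.D.

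I now turn the linear models into continuous distributions. Take the models of Lemma 1 on $G$ and on $G^+$. Let $F$ be the output of the first. Let $(C,K)$ be the result of applying Lemma 3 to the second, independently of $F$. Call $A_V=(F_V,C_V)$ the **label** of $V$, and $K_V$ its **key**. Then $(A,K)$ is generated by a linear model on $G$, the vector $A$ is generated by a linear model on $G^+$, and
$$K_Z\perp A\mid A_Z\qquad\text{for all }Z\in\mathcal F.\tag{1}$$

By appending zeros, give all labels one length and all keys one length. Number the strings of label length $1,\dots,t$, and reserve 0 for a blank label. Number the strings of key length $0,\dots,k-1$. Put $w=2t+2$ and $\lambda_0=2kw$.

Each variable has private noise $\xi$, uniform on $[0,1]$. The **plain code** of a label $A$ is $(2A+\xi)/w$. A **keyed code** is specified by a positive integer $m$ and, for each $V$, a mask $h_V$ from $\{0,\dots,m-1\}$ to keys. The variable draws a private uniform address $I\in\{0,\dots,m-1\}$, and its code is
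$$\frac1w\left(2A+\frac1m\left(I+\frac{2D+\xi}{2k}\right)\right),$$
where $D$ is the number of the string $K+h_V(I)$. Codes lie in $[0,1)$ and have the following properties.

- A code determines its label, and a keyed code also determines its key.
- Codes with different labels are at least $1/w$ apart.
- Keyed codes with the same label and different keys are at least $1/(\lambda_0m)$ apart.
- Changing only the key moves a code by at most $1/(wm)$.
- Given the label and key, a code has density at most $\lambda_0$.

The proof of Theorem 3 needs infinitely many copies of this construction, each used rarely. The variables must coordinate their choice of copy without any additional common cause.

The **roots** of $G$ are the connected components of its subgraph on $\mathrm{An}(S)$, together with the parentless vertices outside $\mathrm{An}(S)$. Let $r(V)$ be the nonempty set of roots that contain an ancestor of $V$.

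A **design** consists of weights $q_1=1$ and $0\le q_j\le6^{-jp}$ for $j\ge2$, together with a plain or keyed code for each level $j$. Its distribution is defined as follows.

1. Each root independently draws a level, with probabilities proportional to the $q_j$.
2. Each level $j$ has an independent copy $(A^j,K^j)$ of $(A,K)$.
3. The level $J_V$ of a vertex $V$ is the least level in $r(V)$. The vertex is **active** if all members of $r(V)$ have the same level.
4. An observed variable $V$ of level $j$ takes the value $3^{-j}(1+\omega_V)$. If $V$ is active, $\omega_V$ is the level-$j$ code of $(A_V^j,K_V^j)$. Otherwise it is the plain code of the blank label.

The value of $V$ determines its level, its label, and its key if it has one.

**Lemma 4:** If every level of a design is keyed, its distribution is generated by $G$ and faithful to $G$. If some level of positive weight is plain, its distribution is generated by $G^+$ and faithful to $G^+$.

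Proof. Suppose first that every level is keyed. Let each parentless vertex draw a level and be active. Any other vertex takes the least level of its parents, and is active if they are all active at that level. An active vertex runs the linear model of its level, decoding the bits of its observed parents from their values. A selection variable equals 1 if and only if it is active and its tests pass.

Given $S=1$, all vertices in a component of $\mathrm{An}(S)$ are active at one level, and different components are independent. Suppose that a component has $b$ parentless vertices, and that its level-$j$ tests pass with probability $\rho_j$. Let these vertices draw level $j$ with probability proportional to $(q_j/\rho_j)^{1/b}$. This sequence is summable, because the $\rho_j$ are bounded away from zero. After selection, the level of the component has probabilities proportional to the $q_j$. Parentless vertices outside $\mathrm{An}(S)$ use those probabilities directly.

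The set of vertices active at level $j$ is closed under taking parents, and it contains each component of $\mathrm{An}(S)$ entirely or not at all. So its bits have the same distribution as in a complete run of the level-$j$ model. Thus $G$ generates the distribution of the design.

If some levels are plain, compute levels and activity along the edges of $G$ as before, but run the linear model on $G^+$ at the plain levels. Added latent variables always toss their coins. Added selection variables apply their tests only at plain levels. The same argument works, provided that
$$X\preceq Y\text{ implies }r(X)\subseteq r(Y)\text{ for linked }X,Y.\tag{2}$$
Indeed, (2) ensures that the tail of an added edge is active at the same level whenever its head is active. It also ensures that the two parents of an added selection variable lie in one component.

Statement (2) is clear if $X$ is an ancestor of $Y$. Otherwise $X\in\mathrm{An}(S)$, and $r(X)$ consists of the component of $X$. Take a path that d-connects $X$ and $Y$ given $S$. It lies in $\mathrm{An}(\{Y\}\cup S)$. Follow it from $X$ for as long as it stays in $\mathrm{An}(S)$. Either it reaches $Y$, or it leaves $\mathrm{An}(S)$ along an edge directed to an ancestor of $Y$. In both cases the component of $X$ contains an ancestor of $Y$, which proves (2).

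It remains to prove faithfulness. Suppose that $Z$ does not separate $X$ and $Y$ in the relevant DAG. Let $j$ be 1 in the first case, and a plain level of positive weight in the second. Condition on the event that $X$, $Y$, and all members of $Z$ are active at level $j$. This event has positive probability and is independent of $(A^j,K^j)$. It is a product of events about $X$, $Y$, and $Z$, so conditioning on it would preserve $X\perp Y\mid Z$.

But on this event Lemma 1 gives bits of $X$ and $Y$ with covariance $\pm1/4$ given $Z$. In the first case use bits of $F$, which is independent of $(C,K)$. In the second use bits of $C$, since no keys appear at level $j$. Q.E.D.

**Lemma 5:** The distribution of every design is $\lambda_0$-smooth on every member of $\mathcal F$. It has a density with a bound that does not depend on the design.

Proof. Given the levels, labels, and keys, the variables are independent. If the largest level of a root is $j$, their joint density is at most $(3^j\lambda_0)^p$. This event has probability at most $q_j$ times the number of roots. Summing over $j$ proves the second statement.

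Let $Z\in\mathcal F$. The conditional distribution given $Z=z$ depends only on the levels, labels, and keys that $z$ determines. Fix two possible values $z$ and $z'$. Among members of $Z$ whose level or label differs between $z$ and $z'$, let $j$ be the least level occurring in either. Put $j=\infty$ if there are no such members. Then
$$\|z-z'\|\ge3^{-j}/w.\tag{3}$$
The set $Z^*$ of members of level at least $j$ is the same for $z$ and $z'$. So is the set $Z_i$ of members active at level $i$, for each $i<j$.

Let $\Omega$ record which roots have each level $i<j$, together with the whole vector $A^i$ for each such level that was drawn. Call a value of $\Omega$ compatible if it gives $Z\setminus Z^*$ the observed levels and labels and puts all roots of $Z^*$ at level at least $j$. Compatibility means the same thing for $z$ and $z'$.

Given a compatible $\Omega$, the probability of the remaining discrete data in $z$ is a product. One factor is the probability of the data of $Z^*$, given that its roots have level at least $j$. This does not depend on $\Omega$. The other factors are the probabilities of the keys $K^i_{Z_i}$ given $A^i$, for the keyed levels $i<j$. Since $Z_i\in\mathcal F$, equation (1) shows that these depend only on the observed labels $A^i_{Z_i}$.

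So the likelihood is constant over compatible values of $\Omega$, and zero elsewhere. The same holds for $z'$. Hence $\Omega$ has the same conditional distribution given $z$ as given $z'$.

Couple the two conditional distributions by using the same $\Omega$ and the same private noise and addresses. Given $\Omega$ and the data of $Z$, the vectors $K^i$ for $i<j$ are independent, and the distribution of each depends only on $A^i$ and $K^i_{Z_i}$. So we may also use the same $K^i$ at every level $i<j$ at which the keys in $z$ and $z'$ agree.

In this coupling, a variable of level at least $j$ changes by at most $2\cdot3^{-j}$. By (3), this is at most $2w\|z-z'\|$. A variable of level $i<j$ changes only if the keys in $z$ and $z'$ differ at level $i$. If that level has $m$ addresses, the change is at most $3^{-i}/(wm)$, while $\|z-z'\|\ge3^{-i}/(\lambda_0m)$. So every coordinate changes by at most $\max(2w,2k)\|z-z'\|\le\lambda_0\|z-z'\|$. Q.E.D.

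**Proof of Theorem 3.** All masks in this proof are zero. I choose weights $q_j>0$, sample sizes $N_j$, and numbers of addresses $m_j$ inductively. Let $P_j$ be the distribution of the design that gives positive weight only to levels $1,\dots,j$, all keyed. Let $Q_j$ be the same, except that level $j$ is plain. By Lemmas 4 and 5, $Q_j\in\mathcal P(G^+)$. The inductive requirement is that $P=P_j$ satisfy
$$P^{N_i}(E_{N_i})>1-2^{-i}\tag{4}$$
for every $i\le j$.

First choose $q_j$, with $q_1=1$. For $j\ge2$, as $q_j\to0$ the distribution $Q_j$ tends to $P_{j-1}$ in total variation. So for small $q_j$, it satisfies (4) for all $i<j$.

Next, by the hypothesis of the theorem, choose $N_j$ larger than all previous sample sizes so that $Q_j$ satisfies (4) for $i=j$ too.

Finally let $m_j\to\infty$. A plain code with noise $\xi'$ and a keyed code with address $\lfloor m_j\xi'\rfloor$ differ by at most $1/m_j$. Hence $P_j$ tends weakly to $Q_j$, and the same holds for their $N$-fold products. By Lemma 5 the densities are uniformly bounded. The indicator of a Borel set can be approximated in $L^1$ by continuous functions, so $P_j^N(E)\to Q_j^N(E)$ for every $N$ and every Borel set $E$. Choose $m_j$ so large that $P_j$ satisfies (4) for all $i\le j$.

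Let $P_\infty$ be the distribution of the design with all these levels, all keyed. By Lemmas 4 and 5, $P_\infty\in\mathcal P(G)$. Conditional on no root having level above $j$, it equals $P_j$. So $P_j\to P_\infty$ in total variation, and $P_\infty^{N_i}(E_{N_i})\ge1-2^{-i}$ for every $i$. Q.E.D.

**Proof of Theorem 4.** By Theorem 2(a), the anytime algorithm eventually identifies the $\mathcal F$-equivalence class. This gives the "if" part of (a). For the "if" part of (b), assert $\psi$ when it holds throughout the identified class. This is sound because $O$-equivalent DAGs are $\mathcal F$-equivalent.

Conversely, suppose that a feature $\varphi$ has a consistent estimator. Let $E_N$ be the event that the estimator equals $\varphi(G^+)$. By Theorem 3, this event has probability near one infinitely often under some $P\in\mathcal P(G)$. Consistency at $P$ forces $\varphi(G)=\varphi(G^+)$. If $G$ and $H$ are $\mathcal F$-equivalent, Theorem 1 now gives $\varphi(G)=\varphi(G^+)=\varphi(H^+)=\varphi(H)$.

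For (b), suppose that $\psi$ fails in a DAG $H$ that is $\mathcal F$-equivalent to $G$. Then it fails in $H^+$, which is $O$-equivalent to $G^+$. A sound procedure therefore answers "Can't tell" with probability tending to one on all of $\mathcal P(G^+)$. By Theorem 3, it does so with probability arbitrarily near one, infinitely often, under some $P\in\mathcal P(G)$. Q.E.D.

**Proof of Theorem 5.** Put $m=\lfloor\Lambda/\lambda_0\rfloor$, so that $m\ge\Lambda/(2\lambda_0)$. Let $P_h$ be the distribution of the design with a single keyed level, $m$ addresses, and masks $h$. Let $Q$ be obtained in the same way, but with the keys replaced by independent uniform strings. It does not depend on $h$.

By Lemmas 4 and 5, $P_h\in\mathcal P(G)$. The distribution $Q$ is generated by $G^+$, because $A$ is and the new keys are private noise. These keys satisfy (1), so the proof of Lemma 5 applies to $Q$. Thus both distributions have bounded densities and are $\lambda_0$-smooth on $\mathcal F$.

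For an arbitrary set $Z$, two values with different labels or keys are at least $1/(3\lambda_0m)$ apart, and all values lie in a cube of side $1/3$. So both distributions are $\Lambda$-smooth on $Z$.

Values with different labels are at least $\gamma=1/(3w)$ apart. Therefore $\gamma$ times any bit of the label extends to a 1-Lipschitz map from $[0,1]$ to itself. Apply Lemma 1, using bits of $F$ for $P_h$ and bits of $C$ for $Q$. It follows that $P_h$ is $\varepsilon_0$-strongly faithful to $G$, and $Q$ to $G^+$, with $\varepsilon_0=\gamma^2/4$.

Now choose all entries of $h$ independently and uniformly. The probability that some variable draws the same address in two of the $N$ observations is at most $pN^2/(2m)$. If this does not happen, all the masked keys in the sample are uniform and independent of each other and of everything else, exactly as under $Q$. (A similar collision argument is used by Kim, Neykov, Balakrishnan, and Wasserman 2022.) The average of $P_h^N(E)$ over $h$ is therefore at least
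$$Q^N(E)-pN^2/(2m)\ \ge\ Q^N(E)-p\lambda_0N^2/\Lambda .$$
Some $h$ attains at least the average. Take $P=P_h$. Q.E.D.
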